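\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,theorem,cite}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\upshape}\newtheorem{problem}[theorem]{Problem}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}
{\theorembodyfont{\upshape}\newtheorem{assumption}[theorem]{Assumption}}

\title{\LARGE \bf A Corrected Statement and a Short Proof of Local Convergence for Interpolated Sequential Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Quadratic Programming (SQP) may diverge when its Hessian approximation is poor. Nguyen, Lazar and Butler proposed to interpolate the SQP step with a feasibility step, and stated that the resulting method converges locally to any regular Karush-Kuhn-Tucker (KKT) point. That statement is false as printed. This paper shows that it holds for all admissible Hessian approximations exactly when the point is a strict local minimizer and an isolated KKT point. The proof consists of one descent inequality and one compactness argument. It uses neither second derivatives nor continuity of the Hessian approximations. The same inequality gives a linear rate under the second-order sufficient condition. Examples in two variables show what fails without these conditions.
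\end{abstract}

\section{INTRODUCTION}
Sequential Quadratic Programming (SQP) solves a Nonlinear Programming (NLP) problem by repeatedly minimizing a quadratic model subject to linearized constraints. Its classical local theory requires a good approximation of the Hessian of the Lagrangian~\cite[Chapter 18]{NW}. To remove this requirement, Nguyen, Lazar and Butler~\cite{NLB} damp the part of the step that is tangent to the constraints and keep a full Newton step toward feasibility. Their main result~\cite[Theorem IV.4]{NLB} asserts local convergence to a given Karush-Kuhn-Tucker (KKT) point for a suitable damping coefficient.

Several related analyses are available. For the identity approximation, Torrisi et al.~\cite[Theorem 4.1]{TGSM} prove local linear convergence by linearizing the iteration, assuming that the full Hessian of the Lagrangian is positive definite. Bai and Mei~\cite{BM} treat the same iteration with Lipschitz Hessians and a positive definite reduced Hessian. They estimate the tangent and normal errors separately and obtain an explicit rate. Cunis and Kolmanovsky~\cite{CK} analyze undamped SQP with a sufficiently accurate approximation, using two Lyapunov functions and the Lyusternik-Graves theorem. None of these results covers degenerate minimizers.

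A second line of work, going back to Han~\cite{Han}, uses nonsmooth penalty functions. Schechtman et al.~\cite{STMM} use the same function as we do to prove that accumulation points are stationary when both parts of the step are damped. The relation of such methods to SQP is described in~\cite{GF}. For a continuous-time method, Allibhoy and Cort\'es~\cite{AC} use an exact penalty function to prove stability of local minimizers that are isolated KKT points.

This paper corrects the theorem of~\cite{NLB} and gives it a short proof. The printed statement cannot be proved, since it allows the KKT point to be a maximizer that repels the iterates. We add the hypothesis that the point is a strict local minimizer and an isolated KKT point. We also prove that this hypothesis is necessary for the conclusion to hold over the class of approximations allowed in~\cite{NLB}. No other hypothesis is added, and the Lipschitz condition on the approximations is dropped.

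The ingredients are classical. The descent inequality is of the type used in~\cite{Han,STMM}, and the invariant set is built as in the capture theorem for gradient methods~\cite[Section 1.2]{Ber}. To join the two, one would normally invoke an exact penalty theorem~\cite{HM} to show that the solution minimizes the penalty function locally. We avoid that step. The descent inequality holds on a region that does not shrink as the penalty weight grows, so the weight can be chosen after the region. It then suffices to make the penalty function positive on a single spherical shell. This follows from compactness, as in McShane's proof of the multiplier rule~\cite{McS}. The argument needs no linearization of the iteration, no perturbation bound for projectors, and no distinction between linear and nonlinear constraints.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:method} recalls the method and the original claim. Section~\ref{sec:proof} contains the proofs, Section~\ref{sec:examples} the counterexamples, and Section~\ref{sec:conclusions} the conclusions.

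\section{NOTATION}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I_n$ for the identity matrix of order $n$, and $\cB(x,r)$ for the open ball with center $x$ and radius $r$. Gradients of scalar functions are row vectors. An index $k$ after a bar means evaluation at the iterate $x_k$, as in $F_{2|k}:=F_2(x_k)$.

\section{THE INTERPOLATED SQP METHOD}\label{sec:method}
This section recalls the setting of~\cite{NLB}. Let $F_1:\Rset^n\to\Rset$ and $F_2:\Rset^n\to\Rset^m$, where $m<n$, have Jacobians $J_1$ and $J_2$.

\begin{problem}[NLP]\label{prb:nlp}
\[
\min_x\ F_1(x)\quad\text{subject to}\quad F_2(x)=0 .
\]
\end{problem}

The Lagrangian is $\cL(x,\lambda):=F_1(x)+\lambda^TF_2(x)$. We call $x$ a KKT point if, for some $\lambda\in\Rset^m$,
\begin{equation}\label{eq:kkt}
\Phi(x,\lambda):=\begin{bmatrix}J_1(x)^T+J_2(x)^T\lambda\\ F_2(x)\end{bmatrix}=0 .
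\end{equation}
A KKT point is \emph{isolated} if some neighborhood of it contains no other KKT point. Where $J_2$ has full row rank, put $T_2:=J_2^T(J_2J_2^T)^{-1}$. The hypotheses of~\cite[Theorem IV.4]{NLB} on the problem are as follows, and are in force throughout.

\begin{assumption}\label{asu:problem}
On a bounded convex set $\cD\subset\Rset^n$:
\begin{itemize}
\item[(i)] $F_1,F_2$ are Lipschitz and of class $C^1$;
\item[(ii)] $J_1,J_2$ are bounded and Lipschitz;
\item[(iii)] $T_2$ is defined and bounded;
\item[(iv)] a KKT point $x_*$, with multiplier $\lambda_*$, lies in the interior of $\cD$.
\end{itemize}
\end{assumption}

Interiority is implicit in~\cite{NLB}, whose conclusion places a ball around $x_*$ inside $\cD$. We fix one constant $L\ge1$ that bounds $\|J_1\|$, $\|T_2\|$ and the Lipschitz constants of $J_1$ and $J_2$ on $\cD$.

The Hessian approximations are symmetric matrices $B_k$, chosen in any way subject to the next condition.

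\begin{assumption}\label{asu:B}
There are constants $\beta_2\ge\beta_1>0$ such that, for all $k$, $\|B_k\|\le\beta_2$ and
\[
d^TB_kd\ge\beta_1\|d\|^2\quad\text{whenever } J_{2|k}d=0 .
\]
\end{assumption}

In~\cite{NLB} it is also assumed that, for some $\beta_3>0$,
\begin{equation}\label{eq:Blip}
\|B_k-B_{k-1}\|\le\beta_3\|x_k-x_{k-1}\| .
\end{equation}
We will not need~\eqref{eq:Blip}.

Since $B_k$ is positive definite on the null space of $J_{2|k}$, the matrix $C_k:=B_k+\bar cJ_{2|k}^TJ_{2|k}$ is positive definite for large $\bar c$~\cite[Lemma 3.2.1]{Ber}. For such a $\bar c$, define
\begin{align}
T^{C_k}_{2|k}&:=C_k^{-1}J_{2|k}^T\big(J_{2|k}C_k^{-1}J_{2|k}^T\big)^{-1},\nonumber\\
G_k&:=\big(I_n-T^{C_k}_{2|k}J_{2|k}\big)C_k^{-1}J_{1|k}^T .\label{eq:G}
\end{align}
The ordinary SQP step is $-G_k-T^{C_k}_{2|k}F_{2|k}$. The interpolated method with coefficient $\alpha\in(0,1)$ is
\begin{equation}\label{eq:iter}
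x_{k+1}=x_k+\Delta x_k,\quad \Delta x_k=-\alpha G_k-T_{2|k}F_{2|k}.
\end{equation}
Nothing is assumed outside $\cD$, so convergence of~\eqref{eq:iter} is understood to include that the iterates remain in $\cD$.

Theorem IV.4 of~\cite{NLB} claims that Assumptions~\ref{asu:problem} and~\ref{asu:B}, together with~\eqref{eq:Blip}, imply the following property.
\begin{itemize}
\item[(C)] For some $\alpha\in(0,1)$ and some ball $\cB(x_*,r)\subseteq\cD$ with $r>0$, iteration~\eqref{eq:iter} converges to $x_*$ from every $x_0$ in that ball.
\end{itemize}
Section~\ref{sec:examples} shows that this implication is false.

\section{PROPOSED PROOF}\label{sec:proof}
This section treats the optimality property of~\eqref{eq:iter} first, then local convergence, and finally the rate. Let $P:=I_n-T_2J_2$ be the orthogonal projector onto the null space of $J_2$. For $x\in\cD$ and $\mu>0$, put
\begin{align*}
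p(x)&:=\|P(x)J_1(x)^T\|,\\
E(x)&:=p(x)^2+\|F_2(x)\|,\\
V_\mu(x)&:=F_1(x)-F_1(x_*)+\mu\|F_2(x)\| .
\end{align*}
These functions are continuous and do not involve $B_k$. The residual $E$ vanishes exactly at the KKT points, and the penalty function satisfies $V_\mu(x_*)=0$.

\begin{lemma}\label{lem:step}
If $x_k\in\cD$, then $J_{2|k}\Delta x_k=-F_{2|k}$ and
\begin{gather}
J_{1|k}G_k\ge\beta_1\|G_k\|^2,\label{eq:slope}\\
\beta_1\|G_k\|\le p(x_k)\le\beta_2\|G_k\| .\label{eq:size}
\end{gather}
In particular, $\Delta x_k=0$ if and only if $x_k$ is a KKT point.
\end{lemma}

\begin{proof}
Both $T^{C_k}_{2|k}$ and $T_{2|k}$ are right inverses of $J_{2|k}$. Hence $J_{2|k}G_k=0$ and $J_{2|k}\Delta x_k=-F_{2|k}$. By~\eqref{eq:G}, the vector $B_kG_k=C_kG_k$ differs from $J_{1|k}^T$ by an element of the range of $J_{2|k}^T$, so
\[
P(x_k)B_kG_k=P(x_k)J_{1|k}^T .
\]
Taking norms gives $p(x_k)\le\beta_2\|G_k\|$. Taking the inner product with $G_k=P(x_k)G_k$ gives
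\[
\beta_1\|G_k\|^2\le G_k^TB_kG_k=J_{1|k}G_k\le p(x_k)\|G_k\| .
\]
Finally, $\Delta x_k=0$ is equivalent to $F_{2|k}=0$ and $G_k=0$, and hence to $E(x_k)=0$.
\end{proof}

The next proposition is the descent inequality. Its condition on $F_{2|k}$ does not depend on $\mu$.

\begin{proposition}\label{pro:descent}
Let $x_k,x_{k+1}\in\cD$, and suppose that
\begin{equation}\label{eq:cond}
\begin{gathered}
\mu\ge2L^2+3,\qquad 2L(1+\mu)\alpha\le\beta_1,\\
2L^3\|F_{2|k}\|\le1 .
\end{gathered}
\end{equation}
Then, with $\sigma:=\min\{1,\alpha\beta_1/(2\beta_2^2)\}$,
\begin{equation}\label{eq:descent}
V_\mu(x_{k+1})\le V_\mu(x_k)-\sigma E(x_k).
\end{equation}
\end{proposition}

\begin{proof}
The Jacobians are $L$-Lipschitz on the convex set $\cD$. The first-order Taylor remainders of $F_1$ and $F_2$ over the step therefore have norm at most
\begin{align*}
\tfrac L2\|\Delta x_k\|^2&\le L\alpha^2\|G_k\|^2+L^3\|F_{2|k}\|^2\\
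&\le L\alpha^2\|G_k\|^2+\tfrac12\|F_{2|k}\|=:R_k .
\end{align*}
By Lemma~\ref{lem:step},
\begin{align}
F_{1|k+1}&\le F_{1|k}-\alpha\beta_1\|G_k\|^2+L^2\|F_{2|k}\|+R_k,\nonumber\\
\|F_{2|k+1}\|&\le R_k .\label{eq:feas}
\end{align}
Adding $\mu$ times the second inequality to the first yields
\begin{align*}
V_\mu(x_{k+1})-V_\mu(x_k)\le{}&-\alpha\big(\beta_1-L(1+\mu)\alpha\big)\|G_k\|^2\\
&-\big(\tfrac{\mu-1}{2}-L^2\big)\|F_{2|k}\| .
\end{align*}
By~\eqref{eq:cond}, the right side is at most $-\frac12\alpha\beta_1\|G_k\|^2-\|F_{2|k}\|$. By~\eqref{eq:size}, this is at most $-\sigma E(x_k)$.
\end{proof}

We can now state the corrected theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asu:problem}, the following statements are equivalent.
\begin{itemize}
\item[(a)] The point $x_*$ is a strict local minimizer of Problem~\ref{prb:nlp} and an isolated KKT point.
\item[(b)] For all $\beta_2\ge\beta_1>0$ there are $\bar\alpha\in(0,1)$ and $r>0$, with $\cB(x_*,r)\subseteq\cD$, such that~\eqref{eq:iter} converges to $x_*$ for every $\alpha\in(0,\bar\alpha]$, every $x_0\in\cB(x_*,r)$, and all $B_k$ that satisfy Assumption~\ref{asu:B} with these constants.
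\item[(c)] Property (C) holds for every choice of Hessian approximations that satisfies Assumption~\ref{asu:B} and~\eqref{eq:Blip}.
\end{itemize}
\end{theorem}

Statement (c) is the assertion of~\cite{NLB}, and it is immediate from (b). The convergence proof is the implication from (a) to (b). The implication from (c) to (a) serves only to show that the added hypothesis cannot be weakened.

\begin{proof}
1. \textit{Convergence: (a) implies (b).} Choose a closed ball $K\subseteq\cD$ centered at $x_*$ on which $2L^3\|F_2\|\le1$. Take it so small that $x_*$ is its only KKT point and its only feasible point with $F_1\le F_1(x_*)$. By~\eqref{eq:size},
\[
\|\Delta x_k\|\le p(x_k)/\beta_1+L\|F_2(x_k)\| ,
\]
and the right side is a continuous function of $x_k$ that vanishes at $x_*$. So there is an open ball $N\subset K$ centered at $x_*$, independent of $\alpha$ and $B_k$, such that
\begin{equation}\label{eq:nojump}
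x_k\in N\ \Longrightarrow\ x_{k+1}\in K .
\end{equation}

Each point $x$ of the compact shell $S:=K\setminus N$ has $F_2(x)\ne0$ or $F_1(x)>F_1(x_*)$. In either case $V_\mu(x)>0$ for large $\mu$. The relatively open sets $\{x\in S:V_\mu(x)>0\}$ thus cover $S$, and they increase with $\mu$. By compactness we can fix $\mu\ge2L^2+3$ such that $\eta:=\min_SV_\mu>0$. Put
\begin{align*}
\bar\alpha&:=\min\Big\{\frac12,\ \frac{\beta_1}{2L(1+\mu)}\Big\},\\
U&:=\{x\in N:V_\mu(x)<\eta\}.
\end{align*}
The set $U$ is open and contains $x_*$, so it contains a ball $\cB(x_*,r)$.

Let $\alpha\le\bar\alpha$ and $x_k\in U$. Then $x_{k+1}\in K$ by~\eqref{eq:nojump}, and $V_\mu(x_{k+1})<\eta$ by Proposition~\ref{pro:descent}. This excludes $x_{k+1}\in S$, so $x_{k+1}\in U$. A sequence started in $U$ therefore stays in $U$ and satisfies~\eqref{eq:descent} at every step. Since $V_\mu$ is bounded below on $K$, we get $E(x_k)\to0$. Every accumulation point is then a KKT point in $K$, and so equals $x_*$. As $K$ is compact, $x_k\to x_*$.

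2. \textit{Necessity: (c) implies (a).} Put $\mu:=2L^2+3$ and $b:=2L(1+\mu)\ge2L^3$. The choice $B_k=bI_n$ satisfies~\eqref{eq:Blip} and Assumption~\ref{asu:B} with $\beta_1=\beta_2=b$. Let $\alpha$ and $r$ be given by (C). KKT points are fixed by Lemma~\ref{lem:step}, so $x_*$ is the only one in $\cB(x_*,r)$.

Now start from a feasible $x_0\ne x_*$ in this ball, so that $E(x_0)>0$. The first two conditions in~\eqref{eq:cond} hold because $\alpha<1$. The third holds for $k=0$. If it holds for some $k$, then~\eqref{eq:feas} and $\|G_k\|\le p(x_k)/b\le L/b$ give
\[
\|F_{2|k+1}\|\le\frac{L^3}{b^2}+\frac1{4L^3}\le\frac1{2L^3},
\]
so it holds for $k+1$. Hence~\eqref{eq:descent} holds at every step, and
\[
0=\lim_{k\to\infty}V_\mu(x_k)<V_\mu(x_0)=F_1(x_0)-F_1(x_*).
\]
Thus $x_*$ is a strict local minimizer.
\end{proof}

A linear rate is also claimed in~\cite{NLB}. It does not follow from (a) alone, as Section~\ref{sec:examples} shows. It does follow from~\eqref{eq:descent} under an error bound, by a standard argument for descent methods~\cite{LT}.

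\begin{corollary}\label{cor:rate}
Suppose that (a) holds and that, for some $\kappa>0$ and all $x$ near $x_*$,
\begin{equation}\label{eq:eb}
\|x-x_*\|^2\le\kappa E(x).
\end{equation}
Then (b) holds with $\|x_k-x_*\|\le Aq^k$, where $A>0$ and $q\in(0,1)$ may depend on $\alpha$, $\beta_1$ and $\beta_2$, but not on $x_0$ or the choice of $B_k$.

Both hypotheses hold under the second-order sufficient condition: $F_1,F_2$ are $C^2$ near $x_*$, and $\nabla^2_{xx}\cL(x_*,\lambda_*)$ is positive definite on the null space of $J_2(x_*)$.
\end{corollary}

\begin{proof}
In part 1 above, take $K$ so small that~\eqref{eq:eb} holds on it. The gradient of $\cL(\cdot,\lambda_*)$ is Lipschitz and vanishes at $x_*$. Hence, for $x\in K$ and some constant $\Gamma>1$,
\begin{align*}
V_\mu(x)&\le\cL(x,\lambda_*)-\cL(x_*,\lambda_*)+(\mu+\|\lambda_*\|)\|F_2(x)\|\\
&\le\tfrac L2(1+\|\lambda_*\|)\|x-x_*\|^2+(\mu+\|\lambda_*\|)E(x)\\
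&\le\Gamma E(x).
\end{align*}
So~\eqref{eq:descent} gives $V_\mu(x_{k+1})\le(1-\sigma/\Gamma)V_\mu(x_k)$. The values $V_\mu(x_k)$ decrease to $0$ and are therefore nonnegative. Using~\eqref{eq:eb} and~\eqref{eq:descent} once more,
\[
\|x_k-x_*\|^2\le\frac\kappa\sigma V_\mu(x_k)\le\frac{\kappa\eta}{\sigma}\Big(1-\frac\sigma\Gamma\Big)^k .
\]

For the last assertion we use two textbook facts. Under the second-order sufficient condition, $x_*$ is a strict local minimizer~\cite[Theorem 12.6]{NW}. Since also $J_2(x_*)$ has full row rank, the Jacobian of $\Phi$ at $(x_*,\lambda_*)$ is nonsingular~\cite[Lemma 16.1]{NW}. The second fact gives $\|x-x_*\|^2\le\kappa\|\Phi(x,\lambda)\|^2$ near $(x_*,\lambda_*)$, for some $\kappa$. Insert $\lambda(x):=-T_2(x)^TJ_1(x)^T$, which tends to $\lambda_*$ as $x\to x_*$. For $x$ near $x_*$,
\[
\|\Phi(x,\lambda(x))\|^2=p(x)^2+\|F_2(x)\|^2\le E(x).
\]
This proves~\eqref{eq:eb}, which also shows that $x_*$ is an isolated KKT point.
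\end{proof}

\begin{remark}
The alternative implementation in~\cite[Remark IV.5]{NLB} replaces $T_{2|k}$ in~\eqref{eq:iter} by $\alpha T^{C_k}_{2|k}+(1-\alpha)T_{2|k}$. The convergence and rate proofs use only that this matrix is a right inverse of $J_{2|k}$ with a uniform bound. To obtain the bound, let $y\in\Rset^m$ and $w:=(T^{C_k}_{2|k}-T_{2|k})y$. Then $J_{2|k}w=0$, so $w^TB_kT^{C_k}_{2|k}=w^TC_kT^{C_k}_{2|k}=0$ and
\[
\beta_1\|w\|^2\le-w^TB_kT_{2|k}y\le\beta_2L\|w\|\|y\| .
\]
Both proofs therefore apply with $L(1+\beta_2/\beta_1)$ in place of $L$.
\end{remark}

\section{EXAMPLES}\label{sec:examples}
This section disproves the printed statement and locates the error in its proof. Write $x=(t,s)^T$, and let $h$ be a $C^2$ function with $h'(0)=0$.

\begin{problem}
\[
\min_{t,s}\ h(t)\quad\text{subject to}\quad s+s^3=0 .
\]
\end{problem}

Take $x_*=0$, $\cD=\cB(0,1)$ and $B_k=I_2$. Assumptions~\ref{asu:problem} and~\ref{asu:B} and condition~\eqref{eq:Blip} all hold, and~\eqref{eq:iter} becomes
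\[
t_{k+1}=t_k-\alpha h'(t_k),\qquad s_{k+1}=\frac{2s_k^3}{1+3s_k^2}.
\]

1. \textit{An isolated KKT point is not enough.} For $h(t)=-t^2/2$ the origin is the only KKT point, and $t_k=(1+\alpha)^kt_0$. The iteration diverges for every $\alpha\in(0,1)$ and every $t_0\ne0$. This refutes~\cite[Theorem IV.4]{NLB}, even if its conclusion is weakened to convergence to some KKT point and the iterates may leave $\cD$.

2. \textit{A strict minimizer is not enough.} Let $h(t)=t^6(2+\sin(1/t))$, with $h(0)=0$. The origin is the unique global minimizer. At $t=1/(j\pi)$ we have $h'(t)=t^4(12t-(-1)^j)$, whose sign alternates for integers $j\ge4$. Thus other KKT points accumulate at the origin. Each is a fixed point, so (C) fails.

3. \textit{Condition (a) does not give a linear rate.} For $h(t)=t^4/4$, condition (a) holds. If $0<|t_0|<1$, then $t_k\to0$ and $t_{k+1}/t_k=1-\alpha t_k^2\to1$. The convergence is sublinear for every $\alpha\in(0,1)$.

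4. \textit{The gap in the original proof.} For infeasible iterates one has $\|P(x_k)\Delta x_k\|/\|\Delta x_k\|<1$. The proof in~\cite{NLB} concludes that these ratios have a common bound $M<1$, and then requires $\alpha$ to be small compared with $1-M$. Take $h(t)=t^2/2$ and small nonzero $t_0,s_0$. Then $t_k=(1-\alpha)^kt_0$, while $s_k$ is never zero and tends to zero cubically. The ratios tend to $1$, so no such $M$ exists. This happens at a nondegenerate minimizer, so adding hypothesis (a) would not repair that proof.

\section{CONCLUSIONS}\label{sec:conclusions}
The local convergence guarantee of~\cite{NLB} does not hold at every regular KKT point. It holds for all admissible Hessian approximations exactly at the strict local minimizers that are isolated KKT points. There it follows from a descent inequality for a penalty function and the positivity of that function on one shell. The approximations may vary arbitrarily within fixed bounds, every sufficiently small interpolation coefficient works on a common ball, and the rate is R-linear under the second-order sufficient condition. Because the proof uses compactness, it does not give numerical values for $\bar\alpha$ or $r$.

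\end{document}
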